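# The Rate–Age Function of Time-Stamped Memoryless Updates and the Optimality of Selective Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent sources generate i.i.d. status updates from a known finite pmf in slotted time. A receiver must recover each delivered update without error, together with its time stamp. We determine the least average age that can be sustained at rate $R$, measured as message entropy per source per slot. The minimum is over all causal codes, with unlimited memory and arbitrary value-dependent discarding. When each source reports separately, the optimum over all interactive protocols is attained by highest $k$ selective encoding with an empty symbol, with $k$ nondecreasing in the age. When one encoder sees all sources and their number grows, the optimum is given by a randomized version of this rule, and we find the whole region of rate, age and delivery rates of the individual values. In neither case does storing updates help. As $R\to0$, the optimal age with a joint encoder is asymptotic to $H_\infty/(2R)$, where $H_\infty$ is the min-entropy of an update, and we also find the next term. For $N\to\infty$ sources sharing one bit per slot, the leading term holds for stationary irreducible aperiodic Markov sources as well.

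## I. Introduction

Age of information measures how stale a receiver's knowledge is. If the newest update held at time $t$ was generated at time $U(t)$, the age is $t-U(t)$. It has been studied for queues [2], sampling [3], scheduling [4] and source coding [1], [5]–[7]. In source coding, it gives the encoder an unusual freedom: the encoder may look at the updates and decide which ones to describe.

Bastopcu, Buyukates and Ulukus [1] built three schemes on this freedom. Each encodes the $k$ most probable values. The other values are dropped, sent at random, or replaced by an empty symbol. They optimized the codeword lengths and showed numerically that selection reduces the age. They left open when their selection is optimal, and how the importance of rare values should enter it.

In this work, we address the converse question behind these schemes. How much communication does a given age require when every causal code is allowed, and does selective encoding reach that limit? We pose the question in slotted time, with a constraint on the rate and a receiver that must know the time stamps. This differs from the blocking queue of [1], where a codeword is charged through its service time and silence is free. Our theorems concern the rate-constrained problem, not that queue.

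The closest works on age are [1] and [5]. Mayekar, Parag and Tyagi [5] optimize memoryless prefix codes and give an example in which randomized skipping helps. We use their notion of a receiver that outputs a time index and the true symbol at that index. References [6] and [7] design codes for queues in which nothing is skipped, and [8]–[10] trade age against information loss or importance. These works optimize within specified families of codes or packet selection rules. To our knowledge, the exact rate–age trade-off over all causal codes has not been determined before.

The closest works in source coding theory are [11]–[13]. Neuhoff and Gilbert [11] show that time-shared memoryless quantizers are optimal causal codes for a memoryless source and a per-letter distortion. Sequential coding [12], [13] forms blocks across sources and gives formulas whose dimension grows with the horizon. Neither gives an explicit answer for age. Age has memory, and a code may reveal part of an update now and complete it later, depending on what arrives in between. The main work below is to prove that such codes gain nothing.

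Our results are as follows.

- For sources that report separately, age-dependent highest $k$ encoding with an empty symbol is exactly optimal at every rate (Theorem 1).
- For a joint encoder of many sources, age-dependent randomized selection achieves the entire region of rate, age and delivery rates. Given importance weights $w_j$, it ranks the values by $p_je^{w_j}$, where $p_j$ is the probability of value $j$ (Theorem 2).
- At low rates, the cost of an update under joint encoding falls to the min-entropy, with a correction determined by the Airy function (Theorem 3).
- The min-entropy law persists for many Markov sources on a link of one bit per slot (Theorem 4).

## II. System Model and Problem Formulation

Source $i\in\{1,\dots,N\}$ produces a sample $X_{i,t}$ in slot $t=1,2,\dots$. Except in Section VIII, the samples are i.i.d. copies of a variable $X$ with pmf $(p_0,p_1,\dots,p_n)$. The value $0$ means that no update arrived. We assume $1>p_1\ge\dots\ge p_n>0$ and write $\lambda=1-p_0\in(0,1]$. Logarithms are natural. For $0\le k\le n$, put
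$$q_k=\sum_{j=1}^kp_j,\qquad H_k=H(p_1,\dots,p_k,1-q_k).$$

All nodes share a random variable $\omega$ that is independent of the sources. In slot $t$, a *code* gives the receiver a finite-valued message $M_t$, which is a function of $\omega$ and the samples up to slot $t$. From $(\omega,M^t)$, the receiver declares any number of triples $(i,u,j)$ with $u\le t$ and $j\ge1$. With probability one, each declared triple must satisfy $X_{i,u}=j$. That update is then *delivered*.

Let $U_{i,t}$ be the largest time stamp delivered from source $i$ by slot $t$, or $0$ if there is none. The age is $A_{i,t}=t-U_{i,t}$.

### A. Local and Joint Selection

A general code performs *joint selection*, since its encoder sees all sources. A code performs *local selection* if each $M_t$ is a sequence of reports with two properties. First, $\omega$ and the earlier reports determine which source reports next and when the exchange in a slot ends. Second, each report is a function of $\omega$, the earlier reports and the reporting source's own samples so far. This includes polling with arbitrary interaction. For $N=1$, every code is local.

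### B. Two Selective Encoding Policies

A *policy* $\pi$ specifies an action $a(s)$ for each $s\ge0$. The action $a(s)$ is applied to the current sample when the age at the end of the previous slot is $s$. It outputs either that sample or an empty symbol $e$. An action has a delivery probability $q(a)$ and a cost $r(a)$. We use age-dependent versions of two schemes from [1].

*Type 1: highest $k$ encoding with an empty symbol.* An action is a pmf $(a_0,\dots,a_n)$, from which $k$ is drawn using $\omega$. The output is $X$ if $1\le X\le k$, and $e$ otherwise. Here
$$q(a)=\sum_ka_kq_k,\qquad r(a)=\sum_ka_kH_k.$$

*Type 2: randomized selective encoding.* An action is a vector $a\in\prod_{j=1}^n[0,p_j]$. When $X=j\ge1$, the output $\hat X$ is $j$ with probability $a_j/p_j$. In all other cases it is $e$. Here $q(a)=\sum_ja_j$ and $r(a)=I(X;\hat X)$. With $b_0=p_0$ and $b_j=p_j-a_j$,
$$r(a)=H(X)+\sum_{j=0}^nb_j\log b_j-(1-q(a))\log(1-q(a)).\tag{1}$$

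For both types, the action set is compact and convex, $q$ is affine, and $r$ is continuous and convex.

### C. Problem Formulation

The rate and the average age of a code are
$$R=\limsup_{T\to\infty}\frac{H(M^T\mid\omega)}{NT},\qquad \Delta=\limsup_{T\to\infty}\frac1{NT}\sum_{i=1}^N\sum_{t=0}^{T-1}\mathbb E[A_{i,t}].$$
Its delivery rate $d_j$ is the lower limit of the expected number of updates of value $j$ delivered by slot $T$, divided by $NT$. A link with at most $e^{NR}$ messages per slot has rate at most $R$, so our converses cover fixed-rate links.

Let $\Delta_{\rm loc}(R)$ be the infimum of the age over local codes of rate at most $R$, with $N$ arbitrary. Let $\Delta_{\rm jnt}(R)$ be the same infimum over all codes. Our aim is to determine these two *rate–age functions*.

## III. Average Age Analysis

For a policy of either type, let $Y$ be the time between deliveries. Then $S_s=\Pr(Y>s)$ satisfies $S_0=1$ and $S_{s+1}=S_s(1-q(a(s)))$. We consider only policies with $\sum_ssS_s<\infty$. By the renewal reward theorem, the average cost and age are
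$$R(\pi)=\frac{\sum_sS_s\,r(a(s))}{\mathbb E[Y]},\qquad \Delta(\pi)=\frac{\sum_ssS_s}{\mathbb E[Y]}=\frac{\mathbb E[Y]-1}2+\frac{\operatorname{Var}Y}{2\mathbb E[Y]}.\tag{2}$$
For type 2, the vector of delivery rates is $d(\pi)=\sum_sS_sa(s)/\mathbb E[Y]$.

Let $\mathcal C_2$ be the set of $(R,\Delta,d)$ such that $R\ge R(\pi)$, $\Delta\ge\Delta(\pi)$ and $d\le d(\pi)$ for some type 2 policy. For $\beta>0$ and importance weights $w\in[0,\infty)^n$, define
$$\theta=\inf_\pi\,\{R(\pi)+\beta\Delta(\pi)-w\cdot d(\pi)\}.\tag{3}$$
For type 1, define $\mathcal C_1$ and $\theta$ in the same way, omitting $d$ and $w$ throughout.

Lemma 1 reduces each converse to a family of linear inequalities.

**Lemma 1.** *For either type, the region is closed and convex, and the infimum in (3) is attained. A point lies in the region if $R+\beta\Delta-w\cdot d\ge\theta$ for all $\beta>0$ and $w\ge0$.*

**Proof:** Describe a policy by its actions and the pmf $\nu_s=S_s/\mathbb E[Y]$. The only constraints on this pmf are a finite mean and $\nu_{s+1}=\nu_s(1-q(a(s)))$. Averaging $\nu_s$ and $\nu_sa(s)$ over two policies preserves them. It averages $\Delta$ and $d$, and by convexity of $r$ it gives at most the average of $R$. Hence the region is convex.

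If a sequence of policies has bounded age, its pmfs are tight. Along a subsequence, every $a(s)$ converges and $\nu$ converges in $\ell^1$. Then $R$ and $d$ converge, and Fatou's lemma bounds the age of the limit. This gives closedness and attainment.

A point outside the region is strictly separated from it by a functional $\rho R+\beta\Delta-w\cdot d$, whose coefficients $\rho,\beta,w$ must be nonnegative. Since $R,\Delta\ge0$ on the region, slightly increasing $\rho$ and $\beta$ preserves the separation. Dividing by $\rho$ proves the last statement. ∎

Lemma 2 constructs a value function by the fractional programming method of [16]. Its concavity is what will make late deliveries useless. Put
$$\psi(v)=\min_a\,\{r(a)-w\cdot a+(1-q(a))v\}.\tag{4}$$

**Lemma 2.** *For either type, there is a concave, strictly increasing function $V$ on $\{0,1,\dots\}$ with $V(0)=0$ and*
$$V(s)=\beta s-\theta+\psi(V(s+1)).\tag{5}$$
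*A policy that attains $\theta$ uses a minimizer of (4) for $v=V(s+1)$ at every $s$ with $S_s>0$. For $0<R<H(X)$, a policy of least age subject to $R(\pi)\le R$ attains $\theta$ for $w=0$ and some $\beta>0$.*

**Proof:** Define
$$V(s)=\inf_\pi\sum_{m\ge0}S_m\big[\beta(s+m)-\theta+r(a(m))-w\cdot a(m)\big].$$
At $s=0$, the sum is $\mathbb E[Y]$ times the excess of the objective in (3) over $\theta$. Thus $V(0)=0$. Each sum is affine in $s$ with slope $\beta\,\mathbb E[Y]\ge\beta$, so $V$ is finite, concave and strictly increasing. Separating the first action from the rest gives (5). If a policy attains $V(0)$ and $S_s>0$, its tail from $s$ must attain $V(s)$. Hence $a(s)$ is a minimizer.

For the last statement, let $f(R)$ be the least age subject to $R(\pi)\le R$. It is finite, convex and nonincreasing for $R>0$. Since $\nu_{s+1}\ge(1-\lambda)\nu_s$, every policy has age at least $(1-\lambda)/\lambda$. Equality requires delivering every update, which costs $H(X)$. Therefore $f(R)>f(H(X))$ for $R<H(X)$, and $f$ has a negative subgradient $-1/\beta$ at $R$. This $\beta$ has the required property. ∎

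We record two facts for later use. First, if $a$ and $a'$ minimize (4) at $v<v'$, adding their optimality inequalities gives
$$q(a)\le q(a').\tag{6}$$
Second, $V(s)\le sV(1)$ by concavity, and $\sum_{t<T}A_{i,t}\ge A_{i,T}(A_{i,T}-1)/2$. Hence every code of finite average age satisfies
$$\mathbb E[V(A_{i,T})]=O(\sqrt T).\tag{7}$$

## IV. Optimal Code Design Under Local Selection

Theorem 1 shows that no interactive protocol improves on highest $k$ encoding with an empty symbol.

**Theorem 1.** *For every $R>0$,*
$$\Delta_{\rm loc}(R)=\min\{\Delta(\pi):\ \pi\text{ of type 1},\ R(\pi)\le R\},$$
*and this age is attained for every $N$. If $R<H(X)$, then $k$ is nondecreasing in the age in every optimal policy: any $k$ used at a reachable age is at most any $k$ used at a larger reachable age.*

We prepare the proof with two lemmas. In this section, $\theta$, $\psi$ and $V$ refer to type 1, so $\psi(v)=\min_k\{H_k+(1-q_k)v\}$. For $E\subseteq\{1,\dots,n\}$, let $X^E$ equal $X$ if $X\in E$, and $e$ otherwise.

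**Lemma 3.** *For every $E$ and $v$, we have $H(X^E)+(1-p(E))v\ge\psi(v)$.*

**Proof:** Let $E$ minimize the left side. Suppose that $j\in E$, $j'\in\{1,\dots,n\}\setminus E$ and $p_j<p_{j'}$. Replace $p_j$ in the expression by a variable $x\in[0,p_{j'}]$. The result is strictly concave in $x$. Its endpoint values correspond to the sets $E\setminus\{j\}$ and $(E\setminus\{j\})\cup\{j'\}$, so one of these sets is strictly better. Hence $E$ consists of most probable values. ∎

A general code can leave the receiver with a complicated posterior on old samples. We measure the worth of this posterior by the cheapest way to turn it into a delivery immediately.

Let $B=(B_1,\dots,B_t)$ have an arbitrary distribution on $\{0,\dots,n\}^t$, and fix $U\in\{0,\dots,t\}$. Call a pair $(u,j)$ *true* if $U<u\le t$, $j\ge1$ and $B_u=j$. The symbol $e$ is always true. A *claim* is a function $Z$ of $B$ whose value is always true. Its time stamp $u(Z)$ is $u$ for a pair $(u,j)$, and $U$ for $e$. Define
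$$\Phi_t(B,U)=\min_Z\,\{H(Z)+\mathbb E[V(t-u(Z))]\}.$$
This is a weighted instance of minimum-entropy set cover [14]. We never need to evaluate it, because the next lemma controls how it changes when a sample is added.

**Lemma 4.** *If $X$ has pmf $p$ and is independent of $B$, then*
$$\Phi_{t+1}((B,X),U)\ge\Phi_t(B,U)+\theta-\beta(t-U).$$

**Proof:** Take an optimal claim for $(B,X)$, with pmf $Q$. Give each $z$ in its support the score $-\log Q(z)+V(t+1-u(z))$, and list the support in order of increasing score. Let $Z$ be the first true entry of the list. This is the reassignment step of entropy-constrained quantization [15]. It does not increase the expected score, and $H(Z)\le\mathbb E[-\log Q(Z)]$. Thus $Z$ is also optimal. By appending $e$, or deleting the entries after it, we may assume that the list ends with $e$.

Call a pair *old* if $u\le t$. For each $x\in\{0,\dots,n\}$, let $Z_x(B)$ be the first true old pair that precedes $(t+1,x)$ in the list, or $e$ if there is none. If $(t+1,x)$ is not listed, all listed old pairs are eligible. Each $Z_x$ is a claim for $B$. For each $b$, let $E(b)$ be the set of $j$ such that $(t+1,j)$ is listed and precedes every listed old pair that is true for $b$.

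The level set of $Z$ containing $(b,x)$ is the product
$$\{b':Z_x(b')=Z_x(b)\}\times\{x':(x')^{E(b)}=x^{E(b)}\}.\tag{8}$$
To check this, consider the three possible outputs.

- If $Z$ is an old pair, the factors say that it is the first true old pair, and that no new pair before it is true.
- If $Z=(t+1,x)$, they say that no old pair before it is true, and that $x'=x$.
- If $Z=e$, they say that no listed pair is true.

By (8) and independence,
$$H(Z)=\sum_xp_xH(Z_x)+\sum_b\Pr(B=b)\,H(X^{E(b)}).\tag{9}$$

Put $s=t-U$ and $v=V(s+1)$. In each of the three cases,
$$\begin{aligned}V(t+1-u(Z))&=V(t+1-u(Z_X))-v\,\mathbf 1\{X\in E(B)\}\\&\ge V(t-u(Z_X))+v-V(s)-v\,\mathbf 1\{X\in E(B)\}.\end{aligned}\tag{10}$$
The inequality uses concavity of $V$ and $t-u(Z_X)\le s$. Add (9) to the expectation of (10). The terms involving $Z_x$ contribute at least $\Phi_t(B,U)$. By Lemma 3, the remaining terms contribute at least $\psi(v)-V(s)$, which is $\theta-\beta s$ by (5). ∎

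**Proof of Theorem 1:** First consider a deterministic code for one source. Given $M^t=m^t$, let $B$ have the conditional law of $(X_1,\dots,X_t)$, and put $\phi_t=\Phi_t(B,U_t)$. The sample $X_{t+1}$ is independent of $B$.

We form a claim for $(B,X_{t+1})$ relative to $U_t$. Compute $M_{t+1}$, and then the claim that attains $\phi_{t+1}$. If that claim is $e$ and $U_{t+1}>U_t$, replace it by the delivered pair $(U_{t+1},X_{U_{t+1}})$. The result has the same time stamp, and it is a function of $M_{t+1}$ and the original claim. The chain rule and Lemma 4 give
$$H(M_{t+1}\mid m^t)+\mathbb E[\phi_{t+1}\mid m^t]\ \ge\ \Phi_{t+1}((B,X_{t+1}),U_t)\ \ge\ \phi_t+\theta-\beta A_t.$$
Since $\phi_0=0$ and $\phi_T\le V(A_T)$, summing over $t$ yields
$$H(M^T)+\beta\sum_{t<T}\mathbb E[A_t]\ge\theta T-\mathbb E[V(A_T)].\tag{11}$$

Now take any local code of finite rate and age. For fixed $\omega$, the event $\{M^T=m^T\}$ is an intersection of $N$ events, each involving one source. This is the rectangle property of protocols [17]. By independence, $\Pr(m^T\mid\omega)$ is the product of their probabilities. At the realized samples, the $i$th factor equals $\Pr(m^T\mid\omega,X_{-i})$, where $X_{-i}$ denotes the samples of the other sources. Hence
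$$H(M^T\mid\omega)=\sum_iH(M^T\mid\omega,X_{-i}).$$
For fixed $(\omega,X_{-i})$, the messages form a deterministic causal code for source $i$, so (11) applies. Averaging and using (7) gives $R+\beta\Delta\ge\theta$ for every $\beta>0$. By Lemma 1, $(R,\Delta)\in\mathcal C_1$.

For achievability, let every source follow $\pi$ and report its output. Given $\omega$ and the past messages, a report made with parameter $k$ has entropy $H_k$. The code therefore has rate $R(\pi)$ and age $\Delta(\pi)$.

Finally, every $k$ in the support of a minimizer of (4) is itself a minimizer. Monotonicity follows from Lemma 2 and (6). ∎

Huffman coding the $N$ reports of each slot turns this entropy rate into an average message length, with a loss of at most $1/N$ bits per source per slot. In the next section, the encoder also chooses the updates jointly.

## V. Optimal Code Design Under Joint Selection

Call $(R,\Delta,d)$ *achievable* if, for every $\varepsilon>0$, some code for some $N$ has rate at most $R+\varepsilon$, age at most $\Delta+\varepsilon$ and delivery rates at least $d_j-\varepsilon$. The constraints on $d$ allow a designer to protect rare but important values. Theorem 2 gives the achievable region and the optimal selection rule.

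**Theorem 2.** *The achievable region is $\mathcal C_2$, and it is achieved with messages of fixed length. In particular, for $R>0$,*
$$\Delta_{\rm jnt}(R)=\min\{\Delta(\pi):\ \pi\text{ of type 2},\ R(\pi)\le R\}.$$
*At every reachable age $s$, a policy that attains (3) delivers an update of value $j$ with probability*
$$\Big(1-\frac{\tau_s}{p_je^{w_j}}\Big)^+,\tag{12}$$
*where $\tau_s\ge0$ is nonincreasing in $s$. For $0<R<H(X)$, every policy attaining $\Delta_{\rm jnt}(R)$ has this form with $w=0$.*

**Proof:** In this proof, $\theta$, $\psi$ and $V$ refer to type 2.

*Converse.* Fix a code of finite age and a horizon $T$. Let $\hat X_{i,u}$ equal $X_{i,u}$ if that update is delivered by slot $T$, and $e$ otherwise. Both $\hat X_{i,u}$ and $A_{i,u-1}$ are functions of $(\omega,M^T)$. By causality, $A_{i,u-1}$ is independent of $X_{i,u}$. Writing $\mathbf X$ for all samples up to slot $T$, we obtain
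$$H(M^T\mid\omega)\ge NT\,H(X)-H(\mathbf X\mid M^T,\omega)\ge\sum_{i,u}I(X_{i,u};\hat X_{i,u}\mid A_{i,u-1}).\tag{13}$$

Fix a source and drop its index. Let $D_u=\mathbf 1\{\hat X_u\ne e\}$, $v_u=V(A_{u-1}+1)$ and $w_0=0$. Given $A_{u-1}$, the channel from $X_u$ to $\hat X_u$ is a type 2 action. Hence (4) and (5) give
$$I(X_u;\hat X_u\mid A_{u-1})-\mathbb E[D_uw_{X_u}]+\beta\,\mathbb E[A_{u-1}]\ge\theta+\mathbb E[V(A_{u-1})-v_u+D_uv_u].\tag{14}$$

We next show that, on every sample path,
$$\sum_{t=1}^T\big(v_t-V(A_t)\big)\le\sum_{u=1}^TD_uv_u.\tag{15}$$
The $t$th term on the left vanishes unless $U_t=u>U_{t-1}$. In that case $D_u=1$, and
$$V(t-U_{t-1})-V(t-u)\le V(u-U_{t-1})\le V(u-U_{u-1})=v_u.$$
The first step holds because a concave function with $V(0)=0$ is subadditive. The second holds because $U_{u-1}\le U_{t-1}$. Different such slots $t$ give different $u$, which proves (15).

By (15), the right sides of (14) sum to at least $\theta T-\mathbb E[V(A_T)]$. Together with (13) and (7), this gives $R+\beta\Delta-w\cdot d\ge\theta$. Lemma 1 completes the converse.

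*Achievability.* Fix a type 2 policy, an integer $m$ and $\varepsilon>0$. Perturb $a(0),\dots,a(m-1)$ slightly so that they are rational and $a_j(s)<p_j$. Put $\nu_s=S_s/\sum_{l\le m}S_l$ for $s\le m$. Take $N$ large and such that all $N_s=N\nu_s$ and $N_sa_j(s)$ are integers. Give each source a counter known at both ends, with $N_s$ counters initially equal to $s$.

We use type covering [18]. In every slot and for every $s<m$, draw from $\omega$ a fresh list of $\lceil e^{N_s(r(a(s))+\varepsilon)}\rceil$ independent words. Each is uniform among the words in $\{e,1,\dots,n\}^{N_s}$ that have $N_sa_j(s)$ entries equal to $j$, for every $j$. The positions correspond to the sources with counter $s$. A word is true if all its nonempty entries agree with the current samples.

The encoder sends the index of the first true word, and the receiver declares its nonempty entries. If no word is true, the encoder sends a failure flag. The first word is then selected and nothing is declared. In both cases, the counters at the nonempty positions of the selected word return to $0$, and the others increase by one. Counters equal to $m$ return to $0$ without a delivery.

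The class sizes $N_s$ never change. Thus the message length is fixed, and the rate is at most $\sum_{s<m}\nu_sr(a(s))+\varepsilon+o(1)$.

If $n_j$ samples in class $s$ have value $j$, a random word is true with probability
$$\prod_{j\ge1}\binom{n_j}{N_sa_j(s)}\Big/\binom{N_s}{N_sa_1(s),\dots,N_sa_n(s),N_s(1-q(a(s)))}.$$
This is $e^{-N_sr(a(s))+o(N)}$ when $n_j/N_s\to p_j$. By the law of large numbers, the failure probability tends to zero.

By symmetry, and because samples and lists are fresh in each slot, a counter at $s<m$ resets with probability $q(a(s))$ whatever the past. After the first reset, the cycles of a source are i.i.d. and have length at most $m+1$. A cycle delivers value $j$ with probability $\sum_{s<m}S_sa_j(s)-o(1)$. It delivers nothing with probability $f=S_m+o(1)$.

The age exceeds the counter by at most $m+1$ times the number of consecutive unsuccessful cycles just completed. Hence the average age is at most
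$$\sum_{s\le m}s\nu_s+(m+1)\frac f{1-f}.$$
Let $N\to\infty$, then let $\varepsilon$ and the perturbation vanish, and then let $m\to\infty$. Since $(m+1)S_m\to0$, the point $(R(\pi),\Delta(\pi),d(\pi))$ is achievable. The formula for $\Delta_{\rm jnt}$ follows because its right side is convex, and hence continuous, for $R>0$.

*Structure.* By (1), the derivative of the objective in (4) with respect to $a_j$ is
$$\log\frac{1-q(a)}{p_j-a_j}-w_j-v.$$
If $q(a)<1$ at a minimizer, the optimality conditions give $a_j=(p_j-\tau e^{-w_j})^+$ with $\tau=(1-q(a))e^{-v}$. If $q(a)=1$, the same formulas hold with $\tau=0$. By (6), $\tau$ is nonincreasing in $v$. Lemma 2 now gives (12) and the last statement. ∎

With $w=0$, rule (12) again encodes only the most probable values, and it admits more of them as the age grows. Unlike the local rule, it thins each admitted value at random.

## VI. The Optimal Age at Low Rates

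Define
$$H_\infty=\log\frac1{p_1},\qquad H_*=\min_{1\le k\le n}\frac{H_k}{q_k},\qquad \mu=\sum_{j\ge1:\,p_j=p_1}p_j,\qquad\kappa=\frac1\mu-1.$$
We have $\kappa>0$ and $H_\infty<H_*$ unless $\lambda=1$ and the pmf is uniform. In that case $\kappa=0$ and $H_\infty=H_*$.

Let $-\alpha=-1.01879\ldots$ be the largest zero of $\mathrm{Ai}'$. The Airy function satisfies $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$ and is positive and decreasing on $[-\alpha,\infty)$. It and its derivative decay faster than exponentially [19].

Theorem 3 gives the behavior of both rate–age functions.

**Theorem 3.** *As $R\to0$,*
$$\Delta_{\rm loc}(R)=\frac{H_*}{2R}-\frac12+O(R).\tag{16}$$
*If $\kappa=0$, the same expansion holds for $\Delta_{\rm jnt}$. If $\kappa>0$, then*
$$\Delta_{\rm jnt}(R)=\frac{H_\infty}{2R}+\Big(\frac{\alpha^2}2+o(1)\Big)\Big(\frac{\kappa^2}{H_\infty R}\Big)^{1/3}.\tag{17}$$

The second term of (17) balances two effects. Freedom in the delivery time makes an update cheaper, but irregular delivery times increase the age. Lemma 5 solves this balance.

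Let $y$ be a Lipschitz, nonincreasing function that equals $1$ far to the left and tends to $0$ on the right. Let $W$ satisfy $\Pr(W>z)=y(z)^2$, and put
$$F(y)=\int y'^2+\tfrac12\mathbb E[W^2]=\int y'^2+\int_0^\infty zy^2\,dz+\int_{-\infty}^0|z|(1-y^2)\,dz.$$

**Lemma 5.** *If $y$ vanishes for large $z$, then $F(y)\ge\alpha^2/2$. For every $\varepsilon>0$, there is a positive $y$ with $y'/y$ bounded and $F(y)\le\alpha^2/2+\varepsilon$.*

**Proof:** Discarding the contribution of $z<-\alpha$ gives
$$F(y)\ge\frac{\alpha^2}2+\int_{-\alpha}^\infty(y'^2+zy^2)\,dz.$$
The function $\rho=\mathrm{Ai}'/\mathrm{Ai}$ satisfies $\rho'+\rho^2=z$ and $\rho(-\alpha)=0$. The integrand equals $(y'-\rho y)^2+(\rho y^2)'$, so the integral is nonnegative.

The same calculation gives $F(y_0)=\alpha^2/2$ for the function $y_0$ that equals $1$ up to $-\alpha$ and $\mathrm{Ai}(z)/\mathrm{Ai}(-\alpha)$ afterwards. For the second statement, replace $y_0$ beyond a large $z_0$ by $y_0(z_0)e^{-(z-z_0)}$. ∎

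**Proof of Theorem 3:** Write $x_s=q(a(s))$, so that $\sum_sS_sx_s=1$.

Type 1 actions satisfy $r(a)\ge H_*q(a)$. Hence $\mathbb E[Y]\ge H_*/R$, and (2) gives the lower bound in (16). For the upper bound, use $k=0$ below a threshold and a minimizer of $H_k/q_k$ above it, with a mixture at the threshold. Tune these so that $\mathbb E[Y]=H_*/R$. The rate is then $R$ and $\operatorname{Var}Y$ stays bounded, which proves (16).

Type 2 actions satisfy $r(a)\ge\sum_ja_j\log(1/p_j)\ge H_\infty q(a)$. Together with $\Delta_{\rm jnt}\le\Delta_{\rm loc}$, this settles the case $\kappa=0$.

Suppose that $\kappa>0$. Define the convex function $g(x)=\min\{r(a):q(a)=x\}-xH_\infty$ on $[0,\lambda]$. By (1), for small $x$ the minimizer divides $x$ equally among the most probable values. Hence $g'(x)=\log\frac{1-x}{1-x/\mu}$ and $g(x)\sim\kappa x^2/2$. It follows that
$$\gamma(x)=\frac{g(x)}{(1-\sqrt{1-x})^2}$$
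tends to $\gamma(0):=2\kappa$ as $x\to0$, and is bounded below by some $\gamma_0>0$.

We may restrict attention to actions that attain the minimum in $g$. With $y_s=\sqrt{S_s}$, we then have
$$R(\pi)=\frac{H_\infty+G}{\mathbb E[Y]},\qquad G=\sum_s\gamma(x_s)(y_s-y_{s+1})^2.\tag{18}$$
Define the scales
$$\ell=\Big(\frac{\kappa H_\infty}{R^2}\Big)^{1/3},\qquad K=\frac\kappa{R\ell}=\frac{R\ell^2}{H_\infty}=\Big(\frac{\kappa^2}{H_\infty R}\Big)^{1/3}.$$

*Upper bound.* Take $y$ from the second part of Lemma 5, and set $y_s=y((s-c)/\ell)$ with $c\ge\alpha\ell$. Then $x_s=O(1/\ell)$ uniformly, so this defines a policy for small $R$. By the Cauchy–Schwarz inequality, uniformly in $c$,
$$G\le\bar G=\frac{2\kappa+o(1)}\ell\int y'^2.$$
The cycle length has the law of $\lceil c+\ell W\rceil$, so $\operatorname{Var}Y\le(\ell\sqrt{\mathbb E[W^2]}+1)^2$. Its mean is continuous in $c$, and $\ell=o(1/R)$. We can therefore choose $c$ with $\mathbb E[Y]=(H_\infty+\bar G)/R$. The rate is at most $R$, and (2) gives
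$$\Delta(\pi)\le\frac{H_\infty}{2R}+K\big(F(y)+o(1)\big).$$

*Lower bound.* Take an optimal policy. By (18), $\mathbb E[Y]\ge(H_\infty+G)/R$. The upper bound and (2) then force
$$G=O(1/\ell),\qquad \mathbb E[Y]\sim H_\infty/R,\qquad \operatorname{Var}Y=O(\ell^2).$$
Substituting in (2),
$$\Delta(\pi)\ge\frac{H_\infty}{2R}+K\Big(\frac{\ell G}{2\kappa}+\frac{\operatorname{Var}Y}{2\ell^2}-o(1)\Big).\tag{19}$$

Let $y$ interpolate linearly between the values $y((s-\mathbb E[Y])/\ell)=y_s$, and extend it by $1$ to the left. Then $Y$ has the law of $\lceil\mathbb E[Y]+\ell W\rceil$, so $\mathbb E[W^2]\le\operatorname{Var}Y/\ell^2+o(1)$.

Fix $\delta\in(0,1)$ and put $\tilde y=(y-\delta)^+/(1-\delta)$. Whenever $y_s>\delta$,
$$x_s\le\frac{2(y_s-y_{s+1})}\delta\le\frac2\delta\sqrt{G/\gamma_0}\to0.$$
On those steps $\gamma(x_s)\to2\kappa$ uniformly, and so $(1-\delta)^2\int\tilde y'^2\le\ell G/(2\kappa)+o(1)$. Also, $\tilde y\le y$ and $1-\tilde y^2\le(1-y^2)/(1-\delta)$. The bracket in (19) is therefore at least $(1-\delta)^2F(\tilde y)-o(1)$. Apply Lemma 5, and let $\delta$ and $\varepsilon$ tend to zero. ∎

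## VII. Numerical Results

Table I evaluates the leading constants for two pmfs used in [1], with $\lambda=1$. In each column, the age at low rate is asymptotic to the entry divided by $2R$, with $R$ in bits.

| pmf | Periodic sampling, $H(X)$ | Local selection, $H_*$ | Joint selection, $H_\infty$ |
|---|---|---|---|
| $p_j=2^{-j}$ for $j\le9$, $p_{10}=2^{-9}$ | 1.996 | 1.996 | 1 |
| $p_j\propto j^{-0.4}$, $n=100$ | 6.50 | 6.08 | 4.66 |

*Table I. Bits per delivered update at low rates.*

For the first pmf, no local protocol improves on periodic sampling to first order, while joint selection halves the age. For the second, local selection with $k=1$ already helps, and joint selection helps further.

## VIII. On Fixed Links and Sources with Memory

The codes of Theorem 2 use a link whose capacity grows with $N$. Theorem 4 shows that the min-entropy law also holds on a link of one bit per slot, where transmission times matter, and for sources with memory.

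**Theorem 4.** *Let the $N$ sources be independent copies of a fixed stationary, irreducible, aperiodic finite Markov chain with marginal $p$, and let each $M_t$ be one bit. As $N\to\infty$, the infimum of the average age over all codes is*
$$(1+o(1))\,\frac{NH_\infty}{2\log2}.$$

**Proof:** Fix a small $\varepsilon>0$.

*Converse.* Choose $g$ such that every transition probability over $g$ or more steps into a value $j\ge1$ is at most $e^{-(H_\infty-\varepsilon)}$. For source $i$, start from $u_0=0$. Let $u_{k+1}$ be the smallest time stamp that is delivered by slot $T$ and is at least $u_k+g$. Suppose that this produces $K_i$ time stamps.

Given $\omega$, the messages determine the values at all these time stamps. The probability of the message sequence is therefore at most $e^{-(H_\infty-\varepsilon)\sum_iK_i}$, and
$$T\log2\ge H(M^T\mid\omega)\ge(H_\infty-\varepsilon)\sum_i\mathbb E[K_i].$$
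If $u_k$ is the last of these time stamps not exceeding $t$, then $A_{i,t}\ge t-u_k-(g-1)$. The time stamps divide the horizon into at most $K_i+1$ intervals, so
$$\sum_{t<T}A_{i,t}\ge\frac{T^2}{2(K_i+1)}-\Big(g-\frac12\Big)T.\tag{20}$$
Jensen's inequality, as in the scheduling bound of [4], gives $\Delta\ge N(H_\infty-\varepsilon)/(2\log2)-g$.

*Achievability.* Divide the sources into groups of at most $m$, where $m$ is large but fixed, and serve the groups cyclically. By the ergodic theorem, there is a window length $L$ with the following property. Whatever the earlier states, with probability at least $1-\varepsilon$ every source in a group takes the value $1$ at least $Lp_1e^{-\varepsilon}$ times in $L$ consecutive slots.

At a group's turn, draw $\lceil e^{m(H_\infty+2\varepsilon)}\rceil$ independent words. Each assigns to every source in the group an independent uniform slot among the last $L$. Send the index of a word for which all the indicated samples equal $1$, or a failure flag. For large $m$, this takes $n_b\le m(H_\infty+3\varepsilon)/\log2$ slots. The failure probability is at most $f=\varepsilon+\exp(-e^{m\varepsilon})\le2\varepsilon$.

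The period is $T_0=\lceil N/m\rceil n_b$. For large $N$, successive windows of a group are disjoint, so the failure bound also holds conditionally on earlier turns. The average age is then at most
$$\frac{T_0}2+L+n_b+\frac{T_0f}{1-f}.$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

The gain comes from a bias in what is delivered, and this last code delivers only the most probable value. To see that some bias is necessary, take i.i.d. sources with $\lambda=1$ and a code whose delivery rates exist as limits. Theorem 2 gives $R\ge\sum_jd_j\log(1/p_j)$, and (20) with $g=1$ gives $\Delta\ge1/(2\sum_jd_j)-1/2$. If $d$ is proportional to $p$, it follows that $\Delta\ge H(X)/(2R)-1/2$. When the other values matter, the relevant limit is the full region $\mathcal C_2$.

## IX. Conclusions

We determined the rate–age function of memoryless finite-alphabet updates that are delivered without error and with their time stamps. Among local codes, highest $k$ selective encoding with an empty symbol is optimal once $k$ may depend on the age. With joint encoding of many sources, the optimal rule is a randomized threshold on $p_je^{w_j}$, which also accounts for importance. Both converses rest on the concavity of the value function, which removes any advantage from delaying a delivery. At low rates, an update costs $H_*$ under local selection and $H_\infty$ under joint selection. For Markov sources we obtained only the leading term, and their exact rate–age function remains open.
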